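# ARITHMETIC CONSTRAINTS ON VARIANCE REDUCTION BY INTERPOLATION

Claude

*Autonomous unpublished manuscript*

Quadratic interpolation of a local linear estimator between three equally spaced nodes lowers its asymptotic variance for every kernel. We ask which other sets of $N\ge3$ interpolation nodes share this property, and find that the obstructions are arithmetic. Suppose the property holds at two positions of the estimation point. Then the spacings are commensurate unless $N\equiv2 \pmod 4$, in which case they span a space of dimension at most two over the rationals. The exception occurs for $N=6$. For $N\le5$, one position already forces all nodes onto the grid generated by the two nodes adjacent to the estimation point, and we list the node sets that work everywhere between these two. The method also shows that the frequencies in a family of rational characteristic functions studied by Lukacs and Szász must be commensurate.

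**1. Introduction.** Cheng, Peng and Wu [3] estimate a regression function by evaluating the local linear estimator at three equally spaced nodes and interpolating. The asymptotic bias does not change, and the asymptotic variance decreases whatever the kernel and the spacing. They also write down a version with unequal spacings, for which they give no such guarantee. They note that higher-order smoothers need more nodes, and that new applications call for a study of the covariance of the preliminary estimator. It is therefore natural to ask which nodes reduce variance without any knowledge of that covariance beyond stationarity. We call such nodes universal.

One might expect nearly equal spacing to suffice. Our results show that the answer depends on number theory instead. First, a set of $N$ nodes that is universal at two positions of the estimation point has commensurate spacings if $N\not\equiv2\pmod4$. For every $N$, such a set has at most two rationally independent spacings. Second, for $N\le5$, every spacing of a universal set is an integer multiple of the gap containing the estimation point, and the sets that are universal throughout this gap can be listed. Third, these conclusions fail at $N=6$: for large integers $R$, the nodes
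$$-2R,\quad-\sqrt{2R^2+R},\quad0,\quad1,\quad R,\quad\sqrt{2R^2+R}$$
are universal everywhere between $0$ and $1$.

In statistics, Kogure [7] studied the effect of interpolation on the variance of kernel density estimators. Cheng and Peng [1, 2] carried the equally spaced construction over to multivariate regression and to likelihood models. These papers do not characterize the nodes that work for all kernels.

The closest mathematical work is in numerical analysis. The weights of [3] are those of the Lax–Wendroff scheme [8], and universality turns out to be von Neumann stability. For consecutive integer nodes, Strang [12] proved stability in the central gap or gaps, and Iserles and Strang [6] showed that such centering is necessary. In that theory the grid is given, whereas here its existence is what has to be proved. The three-node case is elementary and is related to Neuwirth's study [11] of trigonometric trinomials. Nodes symmetric about the estimation point lead to a positivity problem of Lukacs and Szász [9, 10], who settled it for several families of integer frequencies; see also Takano [13]. We know of no earlier commensurability theorem for an arbitrary number of nodes in either setting.

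Section 2 defines the estimators and universality, and Section 3 states the main results. Section 4 concerns the choice of nodes and bandwidth. Section 5 gives the application to characteristic functions and lists what remains open. All proofs are in Section 6.

## 2. Methodology.

2.1. *Interpolated estimators.* Let $\widehat m$ be the local linear estimator based on $n$ observations from $Y=m(X)+\sigma(X)\varepsilon$, with design density $f$, bandwidth $h$ and kernel $K$. By a kernel we mean a bounded symmetric density with compact support.

Let $T$ be a set of $N\ge3$ real nodes and let $r\notin T$ be a real shift. Put $\omega(u)=\prod_{t\in T}(u-t)$. For $\delta>0$ define
$$\widetilde m(x)=\sum_{t\in T}A_t\,\widehat m\{x+(t-r)\delta h\},\qquad A_t=\frac{\omega(r)}{(r-t)\,\omega'(t)}.$$
The $A_t$ are the Lagrange weights at $r$. The estimator $\widetilde m_q$ of [3] has $T=\{-1,0,1\}$ and $|r|<1$.

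Write $M_k=\sum_tA_t(t-r)^k$, and define $\eta_j$ by $\sum_{j\ge0}\eta_jz^j=\prod_t\{1-(t-r)z\}^{-1}$. The formula for divided differences of powers gives
$$M_0=1,\qquad M_1=\dots=M_{N-1}=0,\qquad M_{N+j}=-\omega(r)\eta_j\quad(j\ge0).\tag{2.1}$$
In particular $M_N\ne0$ and $\eta_1=\sum_t(t-r)$.

Under the conditions of Theorem 1 of [3], equations (7.3) and (7.6) of that paper give the following for $u,v=x+O(h)$. The leading bias of $\widehat m(u)$ is $\frac12h^2m''(x)\int s^2K(s)\,ds$. The leading covariance of $\widehat m(u)$ and $\widehat m(v)$ is $\sigma^2(x)\{nhf(x)\}^{-1}\int K(s)K\{s+(u-v)/h\}\,ds$. By (2.1), $\widetilde m(x)$ therefore has the same asymptotic bias as $\widehat m(x)$, and the ratio of their asymptotic variances is
$$\Gamma(K,\delta)=\int\Big\{\sum_tA_tK(s+\delta t)\Big\}^2ds\Big/\int K(s)^2\,ds.$$

2.2. *Universal nodes.* We say that $T$ is *universal at $r$* if $\Gamma(K,\delta)\le1$ for every kernel $K$ and every $\delta>0$. Let
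$$\phi(\theta)=\sum_tA_te^{i\theta(t-r)}.$$

PROPOSITION 1. *The following are equivalent.*

(a) *$T$ is universal at $r$.*

(b) *$|\phi(\theta)|\le1$ for all real $\theta$.*

(c) *$\operatorname{Var}\{\sum_tA_tZ(t)\}\le\operatorname{Var}\{Z(0)\}$ for every mean-square continuous, weakly stationary process $Z$.*

(d) *For one fixed pair $(K,\delta)$, the variance ratio stays bounded when the map $\widehat m\mapsto\widetilde m$ is iterated.*

*When they hold, $\Gamma(K,\delta)<1$ for all $K$ and $\delta$.*

By (b), universality is unchanged when an invertible affine map is applied to both $T$ and $r$.

REMARK 1. The kernels used to prove that (a) implies (b) are multimodal. Nodes that are not universal may still reduce variance when used once with a particular kernel. By (d), iterating them makes the variance ratio unbounded for every kernel.

## 3. Theoretical results.

3.1. *Any number of nodes.* The *rank* of $T$ is the dimension over $\mathbb Q$ of the span of $\{s-t:s,t\in T\}$. Rank one means that the spacings are commensurate, so that $T$ is a subset of an equally spaced grid. Almost every $T$ has rank $N-1$.

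THEOREM 1. *Let $T$ have $N\ge3$ nodes.*

(a) *If $T$ is universal at some shift, then $\operatorname{rank}T\le\lfloor(N+2)/4\rfloor$.*

(b) *If $T$ is universal at two distinct shifts, then $\operatorname{rank}T\le2$. If in addition $N\not\equiv2\pmod4$, then $\operatorname{rank}T=1$.*

(c) *Suppose $T$ is symmetric about $r$, so that $\phi$ is real. If $\phi(\theta)\le1$ for all $\theta$, in particular if $T$ is universal at $r$, then $\operatorname{rank}T=1$.*

The centering condition of Iserles and Strang [6] persists for arbitrary real nodes.

PROPOSITION 2. *If $T$ is universal at $r$, then the numbers of nodes on the two sides of $r$ differ by at most one.*

For no $N$ can commensurability be strengthened to equal spacing.

PROPOSITION 3. *Let $k\ge1$, $a\ge k$ and $b>k$ be integers, and let $T_0=\{1-k,\dots,k\}$. Then $T_0\cup\{b\}$ and $T_0\cup\{-a,b\}$ are universal at every $r$ in a neighborhood of $1/2$.*

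3.2. *At most five nodes.* By Proposition 2 and affine invariance, we may assume that $0<r<1$ and that $T$ is one of
$$\{0,1,b\},\qquad\{-a,0,1,b\},\qquad\{-a,0,1,b,c\},\tag{3.1}$$
with real $a>0$ and $1<b<c$.

THEOREM 2. *Let $T$ be as in* (3.1).

(a) *If $T$ is universal at some $r\in(0,1)$, then all nodes are integers.*

(b) *If $N=3$ or $4$ and the nodes are integers, then $T$ is universal at every $r\in(0,1)$.*

(c) *If $N=5$ and the nodes are integers, then $T$ is universal at every $r\in(0,1)$ if and only if $a\le b+c-4$.*

REMARK 2. The unequally spaced weights in Remark 2 of [3] are those of $T=\{-k,0,1\}$ with $k>0$. They are universal exactly when $0<r<1$ and $k$ is an integer, or $-k<r<0$ and $1/k$ is an integer.

3.3. *Six nodes.* The exception in Theorem 1(b) cannot be removed, and Theorem 2(a) does not extend to six nodes.

THEOREM 3. *Let $R$ be a sufficiently large integer and let $\rho=(2R^2+R)^{1/2}$. Then $T=\{-2R,-\rho,0,1,R,\rho\}$ is universal at every $r\in(0,1)$. If $R$ is not a square, then $\operatorname{rank}T=2$.*

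## 4. Implementation.

4.1. *Choice of nodes.* Unequal spacing can improve the variance ratio while keeping the guarantee. Suppose $K$ is supported on $[-1,1]$ and neighboring evaluation points are at least $2h$ apart, so that $\Gamma=\sum_tA_t^2$. The best value for three equally spaced nodes is $5/8$; see [3]. The universal set $\{0,1,3\}$ with $r=2/5$ has weights $(13,13,-1)/25$ and gives $0.5424$. It reaches farther from $x$, which may increase the higher-order bias.

The similar-looking set $\{0,1,5/2\}$ is not universal at any shift. At $r=1/2$ its weights are $(6,10,-1)/15$, and $|\phi(2\pi)|=17/15$.

4.2. *Bandwidth selection.* The rule of [3] applies to any $T$, because only the variance constant changes. An asymptotically optimal bandwidth for $\widehat m$ is multiplied by $\Gamma^{1/5}$, and the asymptotic relative efficiency is $\Gamma^{-4/5}$.

**5. Generalizations and applications.** By Proposition 1(c), universal nodes do not increase the asymptotic variance of any preliminary estimator whose rescaled covariance has a continuous stationary limit. Five nodes reproduce quartics, so Theorem 2(c) supplies nodes for smoothers with bias of order $h^4$. Averages and compositions of rules satisfying $|\phi|\le1$ again satisfy it. They need not be interpolation rules, and then Theorem 1 does not restrict them. An example is $\widetilde m_a$ of [3].

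Theorem 1(c) also bears on the problem of Lukacs and Szász.

COROLLARY 1. *Let $\lambda>0$ and $0<b_1<\dots<b_k$. If*
$$u\mapsto\Big(1-\frac{iu}{\lambda}\Big)^{-1}\prod_{j=1}^k\Big(1-\frac{iu}{\lambda+ib_j}\Big)^{-1}\Big(1-\frac{iu}{\lambda-ib_j}\Big)^{-1}$$
*is a characteristic function, then every ratio $b_j/b_1$ is rational.*

Thus the restriction to integer frequencies in [10] loses nothing, up to scale.

Three questions remain open. We do not know whether rank two occurs in Theorem 1(b) for $N=10,14,\dots$, or whether the bound in Theorem 1(a) is attained for $N\ge7$. Nor have we determined the individual shifts at which five integer nodes with $a>b+c-4$ are universal.

**6. Proofs.** We use three identities. Since $\sum_tA_t=1$, for real phases $y_t$,
$$1-\Big|\sum_tA_te^{iy_t}\Big|^2=2\sum_{s<t}A_sA_t\{1-\cos(y_t-y_s)\}.\tag{6.1}$$
By partial fractions, for $\operatorname{Re}z>0$,
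$$\int_0^\infty e^{-z\theta}\{1-\phi(\theta)\}\,d\theta=\frac1z-\sum_t\frac{A_t}{z-i(t-r)}=\frac1z\prod_t\Big(1+\frac{iz}{t-r}\Big)^{-1}.\tag{6.2}$$
Finally, let $t'<r<t''$ be two new nodes. By Aitken's identity, the weights of $T\cup\{t',t''\}$ are a convex combination of those of $T\cup\{t'\}$ and $T\cup\{t''\}$, with coefficients proportional to $t''-r$ and $r-t'$. All three identities also hold when $T$ has two nodes.

PROOF OF PROPOSITION 1. Let $\widehat K$ be the Fourier transform of $K$. After $k$ iterations the variance ratio is
$$\int|\phi(\delta u)|^{2k}|\widehat K(u)|^2du\Big/\int|\widehat K(u)|^2du.$$
So (b) implies (a) and (d). Since $\widehat K$ has isolated zeros, (d) implies (b). The analytic function $|\phi|^2$ is not constant, because its highest frequency has a nonzero coefficient. Hence (b) gives $\Gamma<1$. The spectral representation of $Z$ shows that (b) and (c) are equivalent.

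Now assume (a) and fix $\theta\ne0$. Take $K_L(s)$ proportional to $(1+\cos\theta s)I(|s|\le L)$. As $L\to\infty$, its normalized autocorrelation at lag $d$ tends to $(2+\cos\theta d)/3$. Thus $\Gamma(K_L,1)\to\{2+|\phi(\theta)|^2\}/3$, which gives (b). $\square$

The polynomials in the next lemma are those of Gould and Hopper [4], up to normalization. No novelty is claimed for the lemma, and a proof is included for completeness.

LEMMA 1. *For integers $d\ge2$ and $n\ge0$, all zeros of*
$$G_n(z)=\sum_{0\le l\le n/d}\frac{z^l}{l!\,(n-dl)!}$$
*are negative and simple.*

PROOF. Put $H_n(y)=y^nG_n(-y^{-d})$. Then $\sum_nH_n(y)u^n=\exp(yu-u^d)$ and $H_{n+1}'=H_n$. Let $\mathcal P$ be the class of real polynomials $p(y)=y^jq(y^d)$, with $0\le j<d$, such that all zeros of $q$ are positive.

For nonconstant $p\in\mathcal P$, the form of $p'$ allows at most $\deg q$ positive zeros if $j>0$, and at most $\deg q-1$ if $j=0$. Rolle's theorem, with multiplicities, supplies that many. Hence $p'\in\mathcal P$, and every multiple positive zero of $p'$ is a zero of $p$.

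Comparing coefficients shows that
$$H_n(y)=\lim_{L\to\infty}\frac1{(dL)!}\,\partial_y^{\,dL-n}\Big\{y^d-\frac{(dL)^d}L\Big\}^L.$$
The extreme coefficients of $G_n$ are nonzero, so $H_n\in\mathcal P$. A multiple positive zero $y$ of $H_n$ would be a multiple zero of $H_{n+1},H_{n+2},\dots$. Then $\exp(yu-u^d)$ would be a polynomial in $u$, which is false. $\square$

PROOF OF THEOREM 1. *Step 1: reduction to polynomial phases.* Let $\xi_1,\dots,\xi_q$ be a basis of the additive group generated by the differences of the nodes, so $q=\operatorname{rank}T$. Fix $t_*\in T$ and write $t=t_*+\sum_lk_l(t)\xi_l$ with integers $k_l(t)$. The functions $1,k_1,\dots,k_q$ on $T$ span a real space $V$ of dimension $q+1$, which contains $t\mapsto t$.

By Kronecker's theorem [5, Chapter 23], the line $\{(\theta\xi_1,\dots,\theta\xi_q):\theta\in\mathbb R\}$ is dense modulo $2\pi$ in the $q$-dimensional torus. Universality therefore gives $|\sum_tA_te^{iy(t)}|\le1$ for every $y\in V$.

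Identify functions on $T$ with polynomials of degree less than $N$. The nonzero members of $V$ have exactly $q+1$ distinct degrees, among them $0$ and $1$. We must bound the number of degrees $d\ge2$.

Fix such a $d$ and translate $r$ to $0$. Choose $P\in V$ of the form
$$P(t)=t^d+\beta_1t^{d-1}+\dots+\beta_{d-1}t,$$
and put $\beta_k=0$ for $k\ge d$. Then
$$\Psi(\theta,z):=\sum_tA_t[\cos\{\theta t+zP(t)\}-1]\le0\qquad(\theta,z\in\mathbb R).\tag{6.3}$$

*Step 2: the possible degrees.* We claim that
$$d\equiv N\pmod2,\qquad2d\ge N+2.\tag{6.4}$$
Let $c_n(w,\epsilon)$ be the coefficient of $u^n$ in
$$\cos\Big(u+wu^d+w\sum_{k\ge1}\beta_k\epsilon^ku^{d-k}\Big).$$
Substituting $u=\epsilon t$ and using (2.1), we obtain
$$\Psi(\epsilon,w\epsilon^d)=M_N\epsilon^NE(w,\epsilon),\qquad E(w,\epsilon)=\sum_{j\ge0}\eta_j\epsilon^jc_{N+j}(w,\epsilon).$$
By (6.3), the first nonzero coefficient of $E$ as a power series in $\epsilon$ cannot change sign as a function of $w$. The constant coefficient is $c_N(w)$, where
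$$c_n(w):=c_n(w,0)=\operatorname{Re}\{i^nG_n(i^{1-d}w)\}.$$
There are four cases.

(i) *$N$ even, $d$ odd.* Here $c_N(w)=\pm G_N(\pm w)$ is nonconstant, so it changes sign by Lemma 1. This case cannot occur.

(ii) *$N$ odd, $d$ even.* Here $c_N$ is an odd polynomial with a nonzero linear term. This case cannot occur either.

(iii) *Both even.* Here $c_N(w)=\pm\operatorname{Re}G_N(iw)$. By Lemma 1, the argument of $G_N(iw)$ increases from $0$ toward $\lfloor N/d\rfloor\pi/2$ as $w$ runs over $[0,\infty)$. So $c_N$ changes sign if $2d\le N$, and (6.4) follows.

(iv) *Both odd.* Now $c_N\equiv0$. Since $N$ is odd and $0\notin T$, we have $T\ne-T$. Thus $\prod_t(1-tz)$ is not even, and $\eta_j\neq0$ for some odd $j$. Let $k$ be the least odd index with $(\eta_k,\beta_k)\ne(0,0)$.

The even part, in $u$, of the phase defining $c_n(w,\epsilon)$ is $w\beta_k\epsilon^ku^{d-k}+O(\epsilon^{k+1})$. Hence, for odd $n$,
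$$c_n(w,\epsilon)=\epsilon^k\beta_kw\,c_{n+k}'(w)+O(\epsilon^{k+1}).$$
Since $\eta_j=0$ for odd $j<k$, it follows that
$$E(w,\epsilon)=\epsilon^k\{\eta_kc_{N+k}(w)+\beta_kw\,c_{N+k}'(w)\}+O(\epsilon^{k+1}).$$
Suppose $2d\le N+1$. Then $c_{N+k}(w)=\pm G_{N+k}(\pm w)$ has at least two zeros, all simple and of one sign. If $\beta_k=0$, the expression in braces changes sign at each of them. If $\beta_k\ne0$, it has opposite signs at consecutive zeros. Both are impossible, so (6.4) holds.

As $d<N$, (6.4) says that $d=N-2j$ with $1\le j\le(N-2)/4$. Hence $q-1\le\lfloor(N-2)/4\rfloor$, which proves (a).

*Step 3: two shifts.* Moving the origin by $x$ replaces $P(t)$ by $P(t+x)-P(x)$. It changes $\eta_1$ by $-Nx$ and $\beta_1$ by $dx$. Since $d<N$, we have $\eta_1+\beta_1\ne0$ at one of the two shifts at least. Take that shift as the origin.

Put $j=N-d+1$, which is odd by (6.4). By (2.1), $\sum_tA_tP(t)t^l$ vanishes for odd $l<j$. For $l=j$ it equals $M_N(\eta_1+\beta_1)\ne0$. Thus, for some $\kappa\ne0$,
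$$\Psi(\theta,z)=O(\theta^N)+z\{\kappa\theta^j+O(\theta^{j+2})\}+O(z^2).$$
If $2j<N$, take $z=\lambda\theta^j$ with $\lambda$ small and of the same sign as $\kappa$. Then $\Psi>0$ for small $\theta>0$, contrary to (6.3). So $2j\ge N$, that is, $2d\le N+2$.

Together with (6.4), this leaves only $d=N/2+1$, with $N$ and $d$ both even. That requires $N\equiv2\pmod4$, and (b) follows.

*Step 4: symmetric nodes.* Take $r=0$, so $T=-T$ and $N$ is even. If the rank exceeds one, there is a $\mathbb Q$-linear real function $\ell$ on the rational span of $T$ that is not proportional to $t$ on $T$. Since $\ell$ is odd, its interpolating polynomial is odd and has degree $d\ge3$. Let $P$ be the monic multiple of this polynomial. Apply Kronecker's theorem to a basis of the group generated by $T$. The inequality $\sum_tA_t\cos\theta t\le1$ then yields (6.3), and case (i) gives a contradiction. $\square$

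PROOF OF PROPOSITION 2. The function $1-\operatorname{Re}\phi$ is nonnegative and has mean value one. So (6.2) has positive real part for every $z>0$. By continuity from $z=0$,
$$\Big|\sum_t\arctan\frac z{t-r}\Big|<\frac\pi2\qquad(z>0).$$
Let $z\to\infty$. $\square$

PROOF OF PROPOSITION 3. First take $r=1/2$, and let $\phi_0$ correspond to $T_0$. Its derivative is an odd polynomial in $\sin(\theta/2)$ of degree at most $2k-1$, and vanishes to order $2k-1$ at $0$. Since $\phi_0(0)=1$ and $\phi_0(\pi)=0$, we get $\phi_0'(\theta)=-\kappa\sin^{2k-1}(\theta/2)$ with $\kappa>0$. For $T_0\cup\{b\}$, (6.2) gives
$$\phi(\theta)=\phi_0(\theta)-\int_0^\theta e^{i(b-1/2)(\theta-s)}\phi_0'(s)\,ds.$$
Hence $|\phi|<\phi_0+(1-\phi_0)=1$ on $(0,\pi]$.

By (2.1) and (6.1), $(1-|\phi|^2)/\theta^{2k+2}$ extends continuously in $(r,\theta)$ to $\theta=0$, where it equals $\pm2M_{2k+2}/(2k+2)!$. At $r=1/2$ this is nonzero, because $\eta_1=b-1/2$. The quotient is therefore positive on $[0,\pi]$ at $r=1/2$, and also for nearby $r$. As $|\phi|$ is even and $2\pi$-periodic, the first claim follows. The second follows by the reflection $t\mapsto1-t$ and Aitken's identity. $\square$

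LEMMA 2. *Let $\psi(s)=(1-\cos\sqrt s)/s$, with $\psi(0)=1/2$. For $0\le z\le\pi^2$, the function*
$$F_z(s)=\frac{\psi(z)-\psi(s)}{s-z}$$
*is convex, nonincreasing and nonnegative on $(z,\infty)$.*

PROOF. Since $F_z(s)\to0$ as $s\to\infty$, it suffices to prove convexity. We have $F_z''(s)=2\{\psi(z)-J\}/(s-z)^3$, where
$$J=\psi(s)+\psi'(s)(z-s)+\tfrac12\psi''(s)(z-s)^2.$$
The product $\psi(s)=\frac12\prod_{j\ge1}\{1-s/(2\pi j)^2\}^2$ shows that $\psi'\le0$ and $\psi'''\le0$ on $[0,4\pi^2]$. Taylor's theorem gives $\psi(z)\ge J$ for $s\le4\pi^2$.

For $v=\sqrt s\ge2\pi$, put $\lambda=1-z/s\in[0,1]$. Differentiation gives
$$\begin{aligned}J&=\frac{\lambda^2}8\cos v-\Big(\frac\lambda2+\frac{5\lambda^2}8\Big)\frac{\sin v}v+(1+\lambda+\lambda^2)\frac{1-\cos v}{v^2}\\&\le\frac{(\cos v)_+}8+\frac{9(-\sin v)_+}{8v}+\frac{3(1-\cos v)}{v^2}.\end{aligned}$$
On $[2\pi,3\pi]$ this is at most $\max\{1/8,\,3/(2\pi^2)\}<0.16$. For $v\ge3\pi$ it is at most $0.034+0.091|\cos v|+0.12|\sin v|<0.19$. On the other hand, $\psi(z)\ge\psi(\pi^2)=2/\pi^2>0.2$. $\square$

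PROOF OF THEOREM 2. Among the weights that are present, $A_0,A_1,A_c$ are positive and $A_{-a},A_b$ are negative.

*Part* (a). Let $S=T\setminus\mathbb Z$ and $\mu_k=\sum_{t\in S}A_t(t-r)^k$, and suppose $S\neq\emptyset$. The function
$$\phi_{\mathbb Z}(\theta):=\sum_{t\in T\cap\mathbb Z}A_te^{i\theta(t-r)}=\lim_{L\to\infty}\frac1L\sum_{l=1}^Le^{2\pi ilr}\phi(\theta+2\pi l)$$
has modulus at most one. Taking $\theta=0$ gives $\mu_0\ge0$. For $N\le4$ this contradicts the signs of the weights.

Let $N=5$. Then
$$\frac{|A_b|}{A_c}=\frac{(c-r)(c+a)c(c-1)}{(b-r)(b+a)b(b-1)}>1,$$
so $\mu_0\ge0$ leaves only $S=\{c\}$ and $S=\{-a,c\}$. In particular $b\ge2$. We claim that
$$\mu_2>0,\qquad\mu_2^2\ge\mu_0\mu_4.\tag{6.5}$$
This is clear if $S=\{c\}$. Otherwise put $\alpha=a+r$, $\beta=b-r$ and $\gamma=c-r$. Then
$$\mu_2^2-\mu_0\mu_4=-A_{-a}A_c(\gamma^2-\alpha^2)^2\ge0.$$
If $\gamma>\alpha$, then $\mu_2=\alpha^2\mu_0+A_c(\gamma^2-\alpha^2)>0$. If $\gamma\le\alpha$, then $\beta>r$ gives
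$$\frac{A_c\gamma^2}{|A_{-a}|\alpha^2}=\frac{\gamma\,a(a+1)(a+b)}{\alpha\,c(c-1)(c-b)}\ge\frac{\gamma-r}{\gamma-\beta}\cdot\frac{\gamma+1-r}{\gamma-1+r}\cdot\frac{\gamma+\beta}{\gamma+r}>1.$$
This proves (6.5).

Now use $\cos u=1-u^2/2+u^4F_0(u^2)$, where $F_0$ is nonincreasing and $0\le F_0\le1/24$. Integer nodes with positive weight have $|t-r|<1$, and those with negative weight have $|t-r|>1$. Replacing $F_0\{\theta^2(t-r)^2\}$ by $F_0(\theta^2)$ therefore gives a lower bound for $\operatorname{Re}\phi_{\mathbb Z}$. By (2.1),
$$\operatorname{Re}\phi_{\mathbb Z}(\theta)\ge1-\mu_0+\tfrac12\mu_2\theta^2-\tfrac1{24}(\mu_4)_+\theta^4.$$
If $\mu_4\le0$, the right side is unbounded above. If $\mu_4>0$, its value at $\theta^2=6\mu_2/\mu_4$ is $1-\mu_0+3\mu_2^2/(2\mu_4)$, which exceeds one by (6.5). Both contradict $|\phi_{\mathbb Z}|\le1$.

*Part* (b). For integer nodes it suffices to consider $0<\theta\le\pi$. Put $p(d)=d^2(d^2-1)$. To a pair of nodes $s<t$ attach the distance $d=t-s$ and the mass $w=A_sA_tp(d)$. By (2.1),
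$$\sum_{s<t}A_sA_td^2=M_2=0.$$
Write $F(s)=F_{\theta^2}(\theta^2s)$ for $s>1$. For $d>1$ we have $1-\cos\theta d=\theta^2\psi(\theta^2)d^2-\theta^4p(d)F(d^2)$. For $d=1$ the same holds with the last term omitted. Thus (6.1) becomes
$$1-|\phi(\theta)|^2=-2\theta^4\sum wF(d^2),\tag{6.6}$$
where the sum is over pairs with $d>1$.

For $N=3$ every mass is nonpositive, and Lemma 2 gives $|\phi|\le1$. By reflection, $\{-a,0,1\}$ is universal on $(0,1)$ as well. Aitken's identity then gives the case $N=4$.

*Part* (c). Here $M_5=-\omega(r)>0$ and $M_6=M_5\eta_1$, with $\eta_1=1+b+c-a-5r$. By (2.1) and (6.1),
$$1-|\phi(\theta)|^2=M_6\theta^6/360+O(\theta^8).$$
Universality on $(0,1)$ forces $\eta_1\ge0$ for all $r<1$, that is, $a\le b+c-4$.

Conversely, assume this inequality, so that $\eta_1\ge5(1-r)$ and $M_6>0$. From (2.1), $\sum w=0$ and $\sum wd^2=M_6$. Define
$$g(u)=\sum w\,(u-d^2)_+=-M_6+\sum w\,(d^2-u)_+.$$
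By Lemma 2, $F(s)=\int_1^\infty(u-s)_+F''(u)\,du$ with $F''\ge0$. In view of (6.6), it suffices to prove $g\le0$.

The positive masses belong to the pairs $(1,c)$, $(0,c)$ and $(-a,b)$. Hence $g(u)\le0$ for $u\le\min(a+b,c-1)^2$. If $(a+b)^2<u<(c-1)^2$, the slope of $g$ is the total mass of the pairs not containing $c$, plus possibly the nonpositive mass of $(b,c)$. Since $\sum w=0$ and the weights reproduce quartics, that total equals
$$-A_c\sum_tA_tp(c-t)=-A_cp(c-r)<0.$$
So $g\le0$ up to $(c-1)^2$. Also $g=-M_6<0$ from $(a+c)^2$ on.

Between these two points, $g$ is piecewise linear, and its slope can decrease only at $a^2$ and $(a+1)^2$. It remains to check $g(a^2)\le0$ when $a\ge c$, and $g\{(a+1)^2\}\le0$ when $a\ge c-1$.

If $a\ge c$, put $q(d)=p(d)(d^2-a^2)$. Only pairs containing $-a$ have distance greater than $a$. By Taylor expansion and (2.1),
$$g(a^2)=-M_6+A_{-a}\sum_tA_tq(t+a)=-M_6+A_{-a}\{q(a+r)+6(a+r)M_5+M_6\}<0.$$

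If $a\ge c-1$, only $(-a,b)$ and $(-a,c)$ have distance greater than $a+1$. Put
$$L(t)=(a+t-1)(a+t)(a+t+1)(2a+t+1).$$
Inserting the values of $A_b$ and $A_c$ gives
$$\frac{g\{(a+1)^2\}}{M_5}=-\eta_1+\frac{|A_{-a}|}{c-b}\Big\{\frac{L(b)}{b(b-r)}-\frac{L(c)}{c(c-r)}\Big\}.$$
We have $L(c)\ge L(b)$ and
$$|A_{-a}|=\frac{r(1-r)(b-r)(c-r)}{a(a+1)(a+b)(a+c)}.$$
Therefore
$$\frac{g\{(a+1)^2\}}{M_5}\le-\eta_1+r(1-r)\cdot\frac{a+b-1}a\cdot\frac{a+b+1}{a+1}\cdot\frac{2a+b+1}{a+c}\cdot\Big(\frac1b+\frac1c\Big).$$
Since $2\le b\le c-1\le a$, each of the three middle fractions is at most $2$. If $b\ge3$, the last factor is at most $7/12$. If $b=2$, it is at most $5/6$, and the first fraction is at most $3/2$. In both cases the right side is at most $-\eta_1+5r(1-r)\le0$. $\square$

PROOF OF THEOREM 3. Since $R$ and $2R+1$ are coprime, $\rho$ is irrational when $R$ is not a square. This gives the statement about the rank.

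Write $\omega(t)=t(t^2-\rho^2)Q(t)$, where
$$Q(t)=(t-1)(t-R)(t+2R)=t(t^2-\rho^2)+(R-1)t^2+2R^2.$$
Then $Q(\rho)=Q(-\rho)$, so $\omega'(\rho)=\omega'(-\rho)$. Put $y_{\pm\rho}=\pm1$, and $y_t=0$ at the other four nodes. It follows that
$$\sum_tA_ty_t(t-r)=0,\qquad\text{that is,}\qquad\rho(A_\rho+A_{-\rho})=r(A_\rho-A_{-\rho}).\tag{6.7}$$

Let $\epsilon=1/R$ and define
$$\Phi(v,\alpha)=\sum_tA_te^{i(\epsilon vt+\alpha y_t)},\qquad D=\frac{1-|\Phi|^2}{2r(1-r)\epsilon^2}.$$
Every $\theta$ can be written as $\epsilon v+2\pi l$ with $|v|\le\pi/\epsilon$ and $l\in\mathbb Z$, and then $|\phi(\theta)|=|\Phi(v,2\pi l\rho)|$. So it suffices to show that $D\ge0$ for $|v|\le\pi/\epsilon$ and all $\alpha$. All estimates below are uniform in $\alpha$ and $r\in(0,1)$.

*The limit as $\epsilon\to0$.* The four outer nodes are $\tau/\epsilon$ with $\tau\in\{-2,1,\pm\sqrt{2+\epsilon}\}$. The weights are
$$A_0=(1-r)\prod_\tau\frac{\tau-\epsilon r}\tau,\qquad A_1=r\prod_\tau\frac{\tau-\epsilon r}{\tau-\epsilon},\qquad A_{\tau/\epsilon}=r(1-r)\epsilon^2B_\tau,$$
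where
$$B_\tau=-\frac1{\tau(\tau-\epsilon)}\prod_{\tau'\ne\tau}\frac{\tau'-\epsilon r}{\tau'-\tau}.$$
At $\epsilon=0$ we have $B_1=-4/3$, $B_{-2}=1/12$ and $B_{\pm\sqrt2}=\pm2^{-3/2}$.

In (6.1), the pair $(0,1)$ contributes $\{1+O(\epsilon)\}(1-\cos\epsilon v)/\epsilon^2$ to $D$. The other pairs contribute a uniformly bounded amount. Hence there is $v_1$ such that, for small $\epsilon$, $D>0$ whenever $v_1\le|v|\le\pi/\epsilon$.

The same formulas show that $D$ extends analytically in $(v,\alpha,r,\epsilon)$ across $\epsilon=0$, $r=0$ and $r=1$. At $\epsilon=0$ the terms from $\pm\rho$ cancel, leaving
$$D=\tfrac12v^2-\tfrac43(1-\cos v)+\tfrac1{12}(1-\cos2v).$$
This even function vanishes at $0$ and has second derivative $\frac23(1-\cos v)^2$. It is therefore positive for $v\ne0$ and equals $v^6/180+O(v^8)$. By compactness, for any fixed $v_0>0$ we have $D>0$ on $v_0\le|v|\le v_1$ once $\epsilon$ is small.

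*Small $v$.* The function $D$ is a trigonometric polynomial in $\alpha$, and it does not depend on $\alpha$ when $\epsilon=0$. It does not depend on $\alpha$ when $r=0$ either. Indeed, only pairs containing the node $0$ then contribute, and the two involving $\pm\rho$ cancel by (6.7). We can therefore write
$$D=D_0+r\epsilon\{D_1\sin\alpha+D_2(1-\cos\alpha)\},$$
where $D_0,D_1,D_2$ are analytic and only $D_2$ depends on $\alpha$.

By (2.1), $D_0$ is divisible by $v^6$, so $D_0=v^6\{1/180+O(|v|+\epsilon)\}$.

Since $D$ is invariant under $(v,\alpha)\mapsto(-v,-\alpha)$, the function $D_1$ is odd in $v$. By (6.1), its derivative at $v=0$ is a multiple of
$$\sum_{s<t}A_sA_t(t-s)(y_t-y_s)=\sum_tA_ty_t(t-r)=0.$$
Hence $|D_1|\le C|v|^3$ for small $v$ and $\epsilon$, with a constant $C$.

Finally, put $U=A_\rho-A_{-\rho}$ and $W=A_\rho+A_{-\rho}$. At $v=0$,
$$1-|\Phi|^2=(1-\cos\alpha)\{2W-W^2(1-\cos\alpha)-U^2(1+\cos\alpha)\}.$$
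Here $U=r(1-r)\epsilon^2\{2^{-1/2}+O(\epsilon)\}$, and (6.7) gives $W=r^2(1-r)\epsilon^3\{1/2+O(\epsilon)\}$. Hence $D_2=1/2+O(|v|+\epsilon)$.

Choose $v_0$ small and use $1-\cos\alpha\ge\frac12\sin^2\alpha$. For $|v|\le v_0$ and all sufficiently small $\epsilon$,
$$D\ge\frac{v^6}{200}+r\epsilon\Big(\frac{\sin^2\alpha}8-C|v|^3|\sin\alpha|\Big)\ge v^6\Big(\frac1{200}-2C^2\epsilon\Big)\ge0.\qquad\square$$

PROOF OF COROLLARY 1. We may assume $k\ge2$. Take $T=\{\pm b_1,\dots,\pm b_k\}$ and $r=0$, and put $z=\lambda-iu$ in (6.2). The given function is then the Fourier transform of a positive multiple of $e^{-\lambda\theta}\{1-\phi(\theta)\}I(\theta>0)$. If it is a characteristic function, the even continuous function $\phi$ is at most one everywhere. Apply Theorem 1(c). $\square$

## REFERENCES

[1] Cheng, M.-Y. and Peng, L. (2006). Simple and efficient improvements of multivariate local linear regression. *J. Multivariate Anal.* **97** 1501–1524.

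[2] Cheng, M.-Y. and Peng, L. (2007). Variance reduction in multiparameter likelihood models. *J. Amer. Statist. Assoc.* **102** 293–304.

[3] Cheng, M.-Y., Peng, L. and Wu, J.-S. (2007). Reducing variance in univariate smoothing. *Ann. Statist.* **35** 522–542.

[4] Gould, H. W. and Hopper, A. T. (1962). Operational formulas connected with two generalizations of Hermite polynomials. *Duke Math. J.* **29** 51–63.

[5] Hardy, G. H. and Wright, E. M. (1979). *An Introduction to the Theory of Numbers*, 5th ed. Oxford Univ. Press.

[6] Iserles, A. and Strang, G. (1983). The optimal accuracy of difference schemes. *Trans. Amer. Math. Soc.* **277** 779–803.

[7] Kogure, A. (1998). Effective interpolations for kernel density estimators. *J. Nonparametr. Statist.* **9** 165–195.

[8] Lax, P. and Wendroff, B. (1960). Systems of conservation laws. *Comm. Pure Appl. Math.* **13** 217–237.

[9] Lukacs, E. and Szász, O. (1951). Certain Fourier transforms of distributions. *Canad. J. Math.* **3** 140–144.

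[10] Lukacs, E. and Szász, O. (1952). Some nonnegative trigonometric polynomials connected with a problem in probability. *J. Res. Nat. Bur. Standards* **48** 139–146.

[11] Neuwirth, S. (2008). The maximum modulus of a trigonometric trinomial. *J. Anal. Math.* **104** 371–396.

[12] Strang, G. (1962). Trigonometric polynomials and difference methods of maximum accuracy. *J. Math. and Phys.* **41** 147–154.

[13] Takano, K. (1951). Certain Fourier transforms of distributions. *Tôhoku Math. J. (2)* **3** 306–315.
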